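\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\op}{{\rm op}}
\newcommand{\new}{{\rm new}}
\newcommand{\obs}{{\rm obs}}
\begin{document}

\begin{center}
{\Large\bf Near-optimality of Random-effects Prediction with Many Randomized Categorical Predictors and Their Interactions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
The coefficients of categorical predictors and their interactions are often treated as random effects although they are fixed. We justify this practice under a randomized design, even when almost all cells hold at most one observation. We assume that the cells are sampled uniformly, or uniformly within strata, that the interactions have bounded order, that the errors are sub-Gaussian, that the variances lie in a known bounded range, and that no effect exceeds $\beta$ times the root mean square of its batch. A Gaussian working model with $m$ variance parameters is fitted to $N$ observations by maximum likelihood. For every such table of fixed effects, the resulting predictor at a new point is within mean squared distance $O(L/N)$ of an oracle linear predictor, where $L$ is a polynomial in $\beta$, $m$ and $\log N$. This bound does not involve the number $P$ of regression coefficients. For the means of the observed units the bound is $O\{L(1/N+P/N^2)\}$, and the oracle can be unattainable if $P/N^2\to\infty$. When the bounds are small, the model-based mean squared error estimates the actual error. Under normal errors, no method, linear or not, improves appreciably on the oracle risk except on a set of tables of exponentially small Gaussian measure.
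\end{quotation}

\section{Introduction}

Mixed model prediction (MMP) was designed for effects that are drawn from a population (Robinson 1991; Jiang and Nguyen 2021, sec.~2.3). It is also used as a shrinkage device for effects that are not. Lindley and Smith (1972) and Gelman (2005) apply it to the batches of coefficients in an analysis of variance, and Zhou et al.\ (2022) assign a variance component to each order of interaction among genetic loci. With fixed effects, neither the likelihood nor the formula for the mean squared error (MSE) has its usual justification.

Sun, Zhang and Jiang (2024) took up this issue for regression with many categorical predictors and interactions. Their pseudo MMP gives an artificial random effect to each occupied cell of the table formed by the predictors. They proved consistency of the empirical best linear unbiased predictor (EBLUP), proposed an estimator of its MSE, and found that it beat the Lasso and elastic net in simulations. Their theory requires the smallest cell count to diverge, in which case shrinkage is not needed. The interest of the method lies at the other extreme: their first simulation has 30 observations in 26 cells, and their data example has 166 in 130. For such sparse tables three questions remain. What does the Gaussian likelihood estimate? Could another method predict better? Can the MSE formula be trusted?

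The closest answers concern additive models. Jiang et al.\ (2016) proved that restricted maximum likelihood tolerates sparse random coefficients. For fixed coefficients and a Gaussian design, Dicker and Erdogdu (2016) used rotation invariance to justify the random-effects likelihood, and Dicker (2016) proved adaptive asymptotic minimaxity of ridge regression. Hu and Li (2022) extended the likelihood theory to symmetric sub-Gaussian designs with dimension proportional to the sample size. These results have a single component of signal variance and rest on independent design entries, which excludes interaction indicators. For factorial tables, shrinkage of complete layouts goes back to Stein (1966); see also Beran (2005). Brown, Mukherjee and Weinstein (2018) obtained asymptotic oracle optimality in unbalanced two-way additive layouts by minimizing an unbiased risk estimate. They also showed that the likelihood-based EBLUP can be suboptimal when the cell counts are related to the effects. Some condition on the design is thus unavoidable.

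This paper answers the three questions for cells sampled uniformly, or uniformly within strata. We assume interactions of order at most $d$, sub-Gaussian errors, variances in a known bounded range, and effects at most $\beta$ times the root mean square of their batch. With $N$ observations, $P$ coefficients and $m$ variance parameters, put
\begin{equation}\label{rates}
L=\beta^6(m\log N)^{3d+10},\qquad \varepsilon_\new=\frac LN,\qquad
\varepsilon_\obs=L\left(\frac1N+\frac P{N^2}\right).
\end{equation}
For every fixed table of effects, the maximum likelihood EBLUP is within mean squared distance $O(\varepsilon_\new)$ of an oracle at a new point, and within $O(\varepsilon_\obs)$ at the observed points. When these quantities are small, its MSE formula estimates its actual error. Under normal errors, no method does appreciably better than the oracle on more than an exponentially small set of tables. The bounds are non-asymptotic and require no replication within cells.

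The starting point is the classical fact that randomization induces a variance components covariance (Nelder 1965). It plays the role that rotation invariance plays for Dicker and Erdogdu (2016), but it matches only second moments. Our main task is to pass from this identity to the global maximizer of a nonconcave likelihood, whose parameters may lie on the boundary or be practically unidentifiable, at a cost free of the size of the table.

Section 2 sets out the method and Section 3 gives examples. Section 4 treats the estimators and predictors, Section 5 their uncertainty, and Section 6 the comparison with all other methods. Section 7 returns to the examples and Section 8 discusses limitations. All proofs are in the Supplementary Materials at the end.

\section{A factorial pseudo MMP approach}

The observations $(y_i,\omega_i)$, $1\le i\le N$, are i.i.d., with $N\ge3$ and $\omega_i=(x_i,c_i)$. The cell $c_i$ lists the levels of $q$ categorical predictors and lies in ${\cal C}=\prod_{j=1}^q\{1,\dots,C_j\}$, where $C_j\ge2$. The covariate $x_i$ lies in a bounded set ${\cal X}$ that spans $\mathbb R^r$. The true model is
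\begin{equation}\label{model}
y_i=\theta_i+\epsilon_i,\qquad \theta_i=\theta(\omega_i),\qquad
\theta(x,c)=\sum_{|S|\le d}x'f_S(c),
\end{equation}
where $d\ge1$ and the \emph{terms} $S$ are subsets of $\{1,\dots,q\}$. The nonrandom function $f_S$ depends only on $c_j$, $j\in S$, and sums to zero over each of these. It takes values in a prescribed coordinate subspace $E_S\subset\mathbb R^r$ of dimension $r_S\ge0$, which says which covariates interact with the term. We call $f=(f_S)$ the table of effects. The number of coefficients is
$$P=\sum_S r_Sn_S,\qquad n_S=\prod_{j\in S}(C_j-1).$$
Note that $f_\emptyset$ is an ordinary vector of regression coefficients. Taking the first coordinate of $x$ to be 1, and $E_S$ to be the first axis for $S\ne\emptyset$, gives the regression of Sun et al.\ (2024) in sum-to-zero coding.

The analyst divides the predictors into classes, with $C_j$ constant within a class. Two terms belong to the same \emph{batch} if a permutation of the predictors within classes carries one to the other. We require $E_S$ to be constant within a batch. If each class is a single predictor, each term is its own batch. If there is one class, the batches are the orders of interaction.

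The working model pretends that the errors are $N(0,\sigma^2)$ and that the $f_S$ are independent centered Gaussian arrays with
$$\E f_S(c)f_S(\tilde c)'=\Gamma_S\kappa_S(c,\tilde c),\qquad
\kappa_S(c,\tilde c)=\prod_{j\in S}\frac{C_j1_{(c_j=\tilde c_j)}-1}{C_j-1}.$$
Here $\Gamma_S\succeq0$ has range in $E_S$ and is constant within a batch. The parameter $\psi=(\sigma^2,\Gamma)$ has dimension $m=1+\sum r_S(r_S+1)/2$, the sum being over batches. Merging all predictors into one gives the working model of Sun et al.\ (2024), apart from the centering of the effects. Keeping them separate lets information pass between cells that share some of their levels.

For a constant $B\ge1$, let $\Theta$ be the set of $\psi$ with $B^{-1}\le\sigma^2\le B$ and $\sup_{x\in\cal X}\sum_Sx'\Gamma_Sx\le B$. Define
$$K_\psi(\omega,\tilde\omega)=\sum_Sx'\Gamma_S\tilde x\,\kappa_S(c,\tilde c),\qquad
V_\psi=[K_\psi(\omega_i,\omega_j)]_{i,j\le N}+\sigma^2I.$$
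The pseudo maximum likelihood estimator (MLE) $\hat\psi$ is any measurable minimizer over $\Theta$ of
$$Q(\psi)=\log\det V_\psi+y'V_\psi^{-1}y.$$
With $k_\psi(\omega)=[K_\psi(\omega_i,\omega)]_{i\le N}$, the BLUP and its model-based MSE are
$$\tilde\theta_\psi(\omega)=k_\psi(\omega)'V_\psi^{-1}y,\qquad
g_\psi(\omega)=K_\psi(\omega,\omega)-k_\psi(\omega)'V_\psi^{-1}k_\psi(\omega).$$
The pseudo EBLUP is $\hat\theta=\tilde\theta_{\hat\psi}$, and we write $\hat g=g_{\hat\psi}$.

This formulation also treats $f_\emptyset$ as random. The more familiar \emph{fixed-coefficient version} takes a parameter $\psi^\circ$ with $\Gamma_\emptyset=0$ and a vector $b\in E_\emptyset$, and minimizes
$$Q^{\rm f}(b,\psi^\circ)=\log\det V_{\psi^\circ}+(y-Xb)'V_{\psi^\circ}^{-1}(y-Xb),$$
where $X$ has rows $x_i'$. The minimum is over pairs for which setting $\Gamma_\emptyset=bb'$ gives a point of $\Theta$. Its predictor is $x'b+k_{\psi^\circ}(\omega)'V_{\psi^\circ}^{-1}(y-Xb)$ at the minimizer.

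Let $(y_0,\omega_0)$ be a new observation. For any predictor $\check\theta$, define
$$R_\new(\check\theta,f)=\E\{\check\theta(\omega_0)-\theta_0\}^2,\qquad
R_\obs(\check\theta,f)=\E\Big[\frac1N\sum_{i=1}^N\{\check\theta(\omega_i)-\theta_i\}^2\Big].$$
The expectations are over the design and the errors, with $f$ fixed. The quantity in square brackets is the averaged squared error (ASE). The corresponding model-based risks are $\cR_\new(\psi)=\E g_\psi(\omega_0)$ and $\cR_\obs(\psi)=\E g_\psi(\omega_1)$. The symbol $\bullet$ stands for either subscript, and $\lesssim$ hides a constant that depends only on $B$ and $d$.

\section{Three examples}

Our design assumption will be that $c_i$ is uniform on ${\cal C}$ and independent of $x_i$. In the first two examples $x\equiv1$.

{\it Example 1 (a sparse three-way table).} Take three predictors with $C$ levels each, all interactions, and $N=C^2$. Then $P=N^{3/2}$ and $m=9$. An observation shares its cell with another with probability less than $1/C$.

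{\it Example 2 (many binary predictors).} Put $q$ binary predictors in one class and include all interactions up to order $d$. Then $m=d+2$, however large $q$ is.

{\it Example 3 (unequal frequencies and dependence).} Suppose that the levels of each original predictor are divided into known strata, and that the probability of a cell depends only on the strata of its levels. The joint law of the strata is arbitrary and unknown. Let $x$ indicate the observed combination of strata. Regard each stratum with at least two levels as a predictor. It equals the observed level when that stratum occurs, and an independent uniform draw otherwise. Let $E_S$ be spanned by the combinations that contain all strata in $S$. Then $c$ is uniform and independent of $x$, the mean has the form (\ref{model}), and $K_\psi$ does not involve the artificial draws. The price is that $m$ grows with the number of combinations.

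\section{Finite-sample theory}

\subsection{Convergence of pseudo MLEs}

Let $\Gamma_S^*$ be the average of $f_{S'}(c)f_{S'}(c)'$ over $c\in{\cal C}$ and over the terms $S'$ in the batch of $S$. Put $\psi^*=(\sigma_*^2,\Gamma^*)$, with $\sigma_*^2$ as in {\it A2} below. A subscript $*$ denotes evaluation at $\psi^*$. The regularity conditions are as follows.

\medskip\noindent
{\it A1.} The cell $c_i$ is uniform on ${\cal C}$ and independent of $x_i$.\\
{\it A2.} $\E(\epsilon_i|\omega_i)=0$, $\E(\epsilon_i^2|x_i)=\sigma_*^2$, and $\E(|\epsilon_i|^p|\omega_i)\le(B\sqrt p)^p$ for all $p\ge2$. Also, $\psi^*\in\Theta$.\\
{\it A3.} For some $\beta\ge1$, $f_S(c)f_S(c)'\preceq\beta^2\Gamma_S^*$ for all $S$ and $c$.

\medskip
None of these makes the effects random. Under {\it A2} the error law may vary between cells, and $\psi^*\in\Theta$ means that $B^{-1}\le\sigma_*^2\le B$ and $\E(\theta_i^2|x_i)\le B$. For scalar effects, {\it A3} says that no effect exceeds $\beta$ times the root mean square of its batch. Batches may vanish altogether. The constant $\beta$ may grow with $N$ and is not used by the method.

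Let ${\cal G}$ be the group generated by permutations of the levels of each predictor and by permutations of the predictors within classes. The \emph{pattern} $\cP$ of a list of design points is the $\sigma$-field generated by their covariates and by the ${\cal G}$-orbit of their list of cells. It records which observations share which levels, but not the names of the levels. All $K_\psi(\omega_i,\omega_j)$ are $\cP$-measurable. In the main text, $\cP$ is the pattern of $\omega_0,\dots,\omega_N$.

\medskip
{\bf Proposition 1.} Under {\it A1} and {\it A2}, for the pattern of any number of observations,
$$\E(\theta_i\theta_j|\cP)=K_*(\omega_i,\omega_j),\quad \E(\theta_i\epsilon_j|\cP)=0,\quad
\E(\epsilon_i\epsilon_j|\cP)=\sigma_*^21_{(i=j)}.$$

This is the randomization identity mentioned in Section 1. It shows that the \emph{oracle BLUP} $\tilde\theta_*$ has conditional MSE exactly $g_*$, and hence risk $\cR_\bullet(\psi^*)$. It also shows that $\tilde\theta_*$ is the best predictor of the form $w'y$ with $\cP$-measurable $w$, for the given $f$.

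We cannot expect $\hat\psi$ to be close to $\psi^*$. For example, a term with far more than $N^2$ cells looks like noise. We measure instead the discrepancy between the covariance matrices,
$$D(\psi)=\tr\big[\{(V_\psi+V_*)^{-1}(V_\psi-V_*)\}^2\big],$$
which is a sum of $N$ numbers in $[0,1]$. Recall the rates in (\ref{rates}).

\medskip
{\bf Theorem 1.} Under {\it A1}--{\it A3}, $\E D(\hat\psi)\lesssim L$ and $\E(\hat\sigma^2-\sigma_*^2)^2\lesssim\varepsilon_\obs$.

\subsection{$L^2$ approximation of the oracle by pseudo EBLUPs}

The following is our main result.

\medskip
{\bf Theorem 2.} Assume {\it A1}--{\it A3}. (i) The pseudo EBLUP satisfies
$$\E\{\hat\theta(\omega_0)-\tilde\theta_*(\omega_0)\}^2\lesssim\varepsilon_\new,\qquad
\frac1N\sum_{i=1}^N\E\{\hat\theta(\omega_i)-\tilde\theta_*(\omega_i)\}^2\lesssim\varepsilon_\obs.$$
Consequently $|R_\bullet(\hat\theta,f)^{1/2}-\cR_\bullet(\psi^*)^{1/2}|\lesssim\varepsilon_\bullet^{1/2}$. (ii) The same bounds hold for the fixed-coefficient version.

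\medskip
For bounded $m$ and $\beta$, the cost of estimating the variance components is thus $1/N$ at a new point, up to logarithms, whatever the numbers of predictors and levels. With a fixed number of predictors, {\it A3} can be dropped at the expense of the rate.

\medskip
{\bf Corollary 1.} Fix $q,r,B$, and let each class be a single predictor. Assume {\it A1}, {\it A2}, $|x|\le B$ on ${\cal X}$, and $|f_S(c)|\le B$ for all $S,c$. Then $R_\new(\hat\theta,f)\le\cR_\new(\psi^*)+o(1)$ as $N\to\infty$, uniformly in $f$, the error law and $C_1,\dots,C_q$.

\medskip
The term $P/N^2$ arises because estimating an observed mean requires separating signal from noise. The threshold $N^2$ cannot be raised in general.

\medskip
{\bf Proposition 2.} Let $q=1$, $x\equiv1$, and let $P=C_1$ be even with $P/N^2\to\infty$. No predictor satisfies $R_\obs(\check\theta,f)\le\cR_\obs(\psi^*)+o(1)$ uniformly over the models obeying {\it A1}--{\it A3} with $B=2$ and $\beta=1$.

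\section{Measure of uncertainty}

The plug-in formula $\hat g$ is derived from a false model. It nevertheless estimates both the MSE given the pattern and the ASE realized in the sample.

\medskip
{\bf Theorem 3.} Assume {\it A1}--{\it A3}, and put $\bar\varepsilon_\bullet=\varepsilon_\bullet^{1/2}+\varepsilon_\bullet$. Then
\begin{align*}
{\rm(i)}\quad&\E\Big|\hat g(\omega_0)+\hat\sigma^2-\E[\{y_0-\hat\theta(\omega_0)\}^2|\cP]\Big|\lesssim\bar\varepsilon_\new,\\
{\rm(ii)}\quad&\frac1N\sum_{i=1}^N\E\Big|\hat g(\omega_i)-\E[\{\hat\theta(\omega_i)-\theta_i\}^2|\cP]\Big|\lesssim\bar\varepsilon_\obs,\\
{\rm(iii)}\quad&\E\Big|\frac1N\sum_{i=1}^N\hat g(\omega_i)-\frac1N\sum_{i=1}^N\{\hat\theta(\omega_i)-\theta_i\}^2\Big|\lesssim\bar\varepsilon_\obs.
\end{align*}

Parts (i) and (ii) are specific to the unit, in that they condition on how it is linked to the other observations. They do not concern the MSE at one named cell.

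\section{Comparison with other methods}

So far the oracle has been compared only with linear predictors. We now allow all measurable predictors, including the Lasso and elastic net with any tuning. As in Pinsker (1980) and Dicker (2016), the lower bound uses a Gaussian prior. Let $\nu_\psi$ be the law of $f$ under the working model. Let ${\cal F}(\psi,\beta)$ be the set of tables that satisfy {\it A3} and have $\Gamma_S^*\preceq\Gamma_S$ for all $S$.

\medskip
{\bf Theorem 4.} Assume {\it A1}. Let $\psi\in\Theta$, and let the errors be $N(0,\sigma^2)$ and independent of the design. There is a constant $a\ge1$, depending only on $B$ and $d$, with the following properties.

(i) For every predictor $\check\theta$, every $s>0$ and every set ${\cal A}$ with $\nu_\psi({\cal A})\ge e^{-s}$,
$$\sup_{f\in\cal A}R_\bullet(\check\theta,f)^{1/2}\ge\cR_\bullet(\psi)^{1/2}-a(s/N)^{1/2}.$$

(ii) If $\beta^2\ge a(r+\log P)$, then, with suprema over ${\cal F}(\psi,\beta)$,
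$$\cR_\bullet(\psi)^{1/2}-a(m/N)^{1/2}\le\inf_{\check\theta}\sup_fR_\bullet(\check\theta,f)^{1/2}
\le\sup_fR_\bullet(\hat\theta,f)^{1/2}\le\cR_\bullet(\psi)^{1/2}+a\varepsilon_\bullet^{1/2}.$$

By (i), the tables on which a given method has root risk below $\cR_\bullet(\psi)^{1/2}-2a(s/N)^{1/2}$ have measure less than $e^{-s}$. Under the conditions of (ii), the ratio of the maximum risk of $\hat\theta$ to the minimax risk tends to one whenever $\varepsilon_\bullet=o\{\cR_\bullet(\psi)\}$. The predictor achieves this without knowing $\psi$ or $\beta$.

\section{The examples revisited}

When $x\equiv1$, a bound of Opper and Vivarelli (1999), whose short proof we include, gives
\begin{equation}\label{eff}
N\cR_\bullet(\psi)\gtrsim\sum_S\min(N\Gamma_S,n_S).
\end{equation}
So the remainder at a new point is negligible once this effective dimension is of larger order than $L$. Assume {\it A1}--{\it A3}, with $\beta$ at most a power of $\log N$.

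In Example 1, up to logarithms, $\varepsilon_\new$ is $N^{-1}$ and $\varepsilon_\obs$ is $N^{-1/2}$. If some interaction variance stays away from zero, both oracle risks are of order one. Both are then attained with ratio tending to one, although nearly every observation is alone in its cell. If only main effects are present, with a variance that stays away from zero, then $\cR_\new\gtrsim N^{-1/2}$. The ratio for $R_\new$ still tends to one, so fitting about $N^{3/2}$ superfluous coefficients costs nothing to first order.

In Example 2, let $q\asymp N^\alpha$, and let the total variance of the main effects stay away from zero. Then $R_\new(\hat\theta,f)/\cR_\new(\psi^*)\to1$ for every $\alpha>0$. This includes the values of $\alpha$ at which the number of interactions of some order is comparable to $N$.

\section{Discussion and concluding remarks}

Under {\it A1}--{\it A3}, the randomness of the design supplies what the randomness of the effects would have supplied. This suggests a practical rule: give each term, or each batch of interchangeable terms, its own variance component in sum-to-zero coding, and fit by maximum likelihood.

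The results have limits. The powers in $L$ are not optimized, and the bounds are not numerically informative at the sample sizes of Sun et al.\ (2024). Example 3 handles unequal frequencies only with a modest number of combinations of strata, so many predictors with different level frequencies are not covered. The bounds are vacuous for very sparse effects, for which $\beta$ is large and selection methods may be preferable. Finally, we do not address the computation of the maximizer. The proof does show that any estimate whose likelihood is at least that of $\psi^*$ has the same guarantees.

\section*{Supplementary Materials}

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|$ for the Euclidean norm, and $|u|_V^2=u'Vu$. The operator and Frobenius norms are $\|\cdot\|_\op$ and $\|\cdot\|_F$, and ${\bf e}_i$ is the $i$th unit vector. Conditions {\it A1}--{\it A3} are in force unless stated otherwise.

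\subsection*{S.1 Consequences of symmetry}

By {\it A1}, given the pattern, the cells are distributed as $(\pi c_i^0)$, where $(c_i^0)$ is a fixed member of the orbit and $\pi$ is uniform on ${\cal G}$. Such a $\pi$ consists of independent uniform permutations $\pi_j$ of the levels, followed by an independent permutation of the predictors within classes. The latter only rearranges the effects within batches, and so preserves $\Gamma^*$ and {\it A3}.

\medskip
{\it Proof of Proposition 1.} If $h,\tilde h$ are functions on $\{1,\dots,C_j\}$ with sum zero, then $\E h(\pi_ja)=0$ and
$$\E h(\pi_ja)\tilde h(\pi_jb)=\frac{C_j1_{(a=b)}-1}{C_j-1}\cdot\frac1{C_j}\sum_lh(l)\tilde h(l).$$
Multiply over $j$ and extend by bilinearity. Different terms are then uncorrelated, and term $S$ contributes $\kappa_S$ times the average of $f_Sf_S'$ over ${\cal C}$. Averaging over the permutation of the predictors gives $\Gamma_S^*\kappa_S$. The statements about the errors follow from {\it A2}, since each $c_i$ is uniform given $\cP$. \qed

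\medskip
{\bf Lemma 1.} Let $Z=\sum_i(u_i\theta_i+v_i\epsilon_i)$ with $\cP$-measurable $u_i,v_i$. For $p\ge2$,
$$\E(|Z|^p|\cP)^{1/p}\lesssim\beta p^{d/2}\,\E(Z^2|\cP)^{1/2}.$$

{\it Proof.} Given the design, the errors are independent, centered and sub-Gaussian, so their contribution has $L^p$ norm $\lesssim\sqrt p\,|v|$. For the rest, condition on $\cP$ and on the permutation of the predictors. Suppose that each $h_S:\prod_{j\in S}\{1,\dots,C_j\}\to\mathbb R^r$ sums to zero over each coordinate and satisfies $|h_S|\le\beta$. We claim that, for any vectors $U_S(a)$,
\begin{equation}\label{hyp}
\Big\|\sum_S\sum_aU_S(a)'h_S(\pi a)\Big\|_p^2\le\beta^2\sum_S(36p)^{|S|}\sum_a|U_S(a)|^2.
\end{equation}
We use induction on $q$, the case $q=0$ being clear. Put $n=C_q$, and write the sum as $Z_0+\sum_{a=1}^nA(a,\pi_qa)$, where $Z_0$ collects the terms with $q\notin S$. Both $Z_0$ and each $A(a,b)$ are sums of the same type in $\pi_1,\dots,\pi_{q-1}$, and $\sum_bA(a,b)=0$. Let $\mu_a=\max_b\|A(a,b)\|_p$.

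Reveal $\pi_1,\dots,\pi_{q-1}$ and then $\pi_q1,\pi_q2,\dots$. The resulting martingale starts at $Z_0$. For $k<n$, its $k$th difference is the conditionally centered version of
$$A(k,\pi_qk)-\frac1{n-k}\sum_{a>k}A(a,\pi_qk),$$
and the last difference is zero. The $k$th difference therefore has norm at most $2\{\mu_k+(n-k)^{-1}\sum_{a>k}\mu_a\}$. By Hardy's inequality, the squares of these norms sum to at most $36\sum_a\mu_a^2$. Rio (2009) proved that $\|Z_1+Z_2\|_p^2\le\|Z_1\|_p^2+(p-1)\|Z_2\|_p^2$ whenever $\E(Z_2|Z_1)=0$. Hence the left side of (\ref{hyp}) is at most $\|Z_0\|_p^2+36p\sum_a\mu_a^2$, and the induction hypothesis gives the claim.

Now take $h_S=(\Gamma_S^*)^{-1/2}f_S$, using the Moore--Penrose inverse, and
$$U_S(a)=(\Gamma_S^*)^{1/2}\sum_iu_ix_i\prod_{j\in S}\{1_{(c^0_{ij}=a_j)}-C_j^{-1}\}.$$
By {\it A3}, $|h_S|\le\beta$. The sum in (\ref{hyp}) equals $\sum_iu_i\theta_i$, and
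$$\sum_a|U_S(a)|^2=\prod_{j\in S}(1-C_j^{-1})\sum_{i,l}u_iu_l\,x_i'\Gamma_S^*x_l\,\kappa_S(c_i^0,c_l^0).$$
Summing over $S$ and using Proposition 1 completes the proof. \qed

\subsection*{S.2 Deleting one observation}

The next lemma is a standard moment form of the Efron--Stein inequality (compare Boucheron et al.\ 2005).

\medskip
{\bf Lemma 2.} Let $F$ be a function of independent variables, and let $F^{(i)}$ not depend on the $i$th one. For $p\ge2$,
$$\|F-\E F\|_p\le2p^{3/2}\Big\|\sum_i(F-F^{(i)})^2\Big\|_{p/2}^{1/2}.$$

{\it Proof.} Let $\E_i$ condition on the first $i$ variables. The martingale differences of $F$ are $(\E_i-\E_{i-1})(F-F^{(i)})$. By Burkholder (1988), $\|F-\E F\|_p$ is at most $p-1$ times the $L^p$ norm of their square function. Apply Jensen's inequality and the dual form of Doob's inequality, $\|\sum\E_iZ_i\|_{p/2}\le(p/2)\|\sum Z_i\|_{p/2}$ for $Z_i\ge0$, to each of the two parts. \qed

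\medskip
Fix $\psi\in\Theta$ and take $n$ observations. For $0\le s\le1$, let $V_s$ be the covariance matrix at $(1-s)\psi+s\psi^*\in\Theta$. Put $G_s=V_s^{-1}$ and $F_s=y'G_sy$. Then $G_s\preceq BI$, $(V_s)_{ii}\le2B$ and $(G_s)_{ii}\ge1/(2B)$. Choose a $\cP$-measurable basis $(\eta_l)$, with dual basis $(\tau_l)$, such that
$$V_1=\sum_l\eta_l\eta_l',\qquad V_0=\sum_l\lambda_l\eta_l\eta_l'.$$
We have $(2B^2n)^{-1}\le\lambda_l\le2B^2n$. Writing $\lambda(s)=(1-s)\lambda+s$, we have $G_s=\sum_l\tau_l\tau_l'/\lambda_l(s)$. The variables $\xi_l=\tau_l'y$ are orthonormal given $\cP$, by Proposition 1. Put $\rho_l=(1-\lambda_l)/(1+\lambda_l)$ and
$$D_n=\sum_l\rho_l^2,\quad\delta_n=\E D_n,\quad\Xi_1=\sum_l\rho_l^2\xi_l^2,\quad
\Xi_2=\sum_{\lambda_l<1/2}\xi_l^2/\lambda_l.$$
Thus $D_N=D(\psi)$. With $\tilde\tau_l=(1+1/\lambda_l)^{1/2}\tau_l$, we have $G_0-G_1=\sum\rho_l\tilde\tau_l\tilde\tau_l'$ and $\sum\tilde\tau_l\tilde\tau_l'=G_0+G_1\preceq2BI$. Therefore
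\begin{equation}\label{Gdiff}
\|G_0-G_1\|_F^2\lesssim D_n,\qquad|(G_0-G_1)y|^2\lesssim\Xi_1+\Xi_2.
\end{equation}
Deleting observation $i$ replaces an inverse covariance matrix $G$, after padding with zeros, by $G-G{\bf e}_i{\bf e}_i'G/G_{ii}$. It adds $\log G_{ii}$ to the log determinant of the covariance matrix.

\medskip
{\bf Lemma 3.} $D_n$ is nondecreasing in $n$, $\|D_n\|_p\lesssim\delta_n+p^3$ for $p\ge2$, and $\delta_{2N}\lesssim\delta_N+1$.

\medskip
{\it Proof.} Let $G=G_{1/2}$, $A=G^{1/2}(V_1-V_0)G^{1/2}/2$ and $z_i=G^{1/2}{\bf e}_i/G_{ii}^{1/2}$. Then $D_n=\tr A^2$, $\|A\|_\op\le1$, $|z_i|=1$, and $\sum z_iz_i'\preceq2BG\preceq2B^2I$. After deletion of observation $i$, $D_n$ becomes $D_n^{(i)}=\tr[\{(I-z_iz_i')A\}^2]$. So
$$D_n-D_n^{(i)}=2|Az_i|^2-(z_i'Az_i)^2\in[0,2],\qquad\sum_i(D_n-D_n^{(i)})\le4B^2D_n.$$
Lemma 2 gives $\|D_n-\delta_n\|_p\lesssim p^{3/2}\|D_n\|_p^{1/2}$, which implies the moment bound. Taking expectations gives $\delta_n-\delta_{n-1}\le4B^2\delta_n/n$. Hence $\delta_{2N}\le e^{8B^2}\delta_N$ if $N\ge8B^2$, while otherwise $\delta_{2N}\le2N\lesssim1$. \qed

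\medskip
{\bf Lemma 4.} Let $p\ge2$ and $0<t\le s\le1$. If $F$ is either $F_s-F_1$ or $\log\det V_0-\log\det V_1$, then
$$\|F-\E F\|_p\lesssim\beta^2p^{d+3/2}t^{-3/2}(\delta_n+p^3)^{1/2}.$$

{\it Proof.} For the determinants, $\sum_i(F-F^{(i)})^2\lesssim\|G_0-G_1\|_F^2\lesssim D_n$, and Lemmas 2 and 3 apply.

For $F=F_s-F_1$, put $u_{si}=G_s{\bf e}_i/(G_s)_{ii}^{1/2}$. Then
$$F-F^{(i)}=\{(u_{si}-u_{1i})'y\}\{(u_{si}+u_{1i})'y\}.$$
Since $|u_{si}|_{V_s}=1$ and $V_s\succeq tV_1$, we have $|u_{si}+u_{1i}|_{V_1}^2\le4/t$. The bounds on the diagonal of $G_s$, and $V_1\succeq I/B$, give
\begin{align*}
\sum_i|u_{si}-u_{1i}|_{V_1}^2&\lesssim\tr\{(G_s-G_1)V_1(G_s-G_1)\}+\|G_s-G_1\|_F^2\\
&\lesssim\tr[\{(G_s-G_1)V_1\}^2]=\sum_l\{1/\lambda_l(s)-1\}^2\le D_n/t^2.
\end{align*}
The last step uses $|1/\lambda(s)-1|\le|1-\lambda|/(\lambda+t)$. By Lemma 1 and the inequalities of H\"older and Minkowski, the conditional $L^{p/2}$ norm of $\sum_i(F-F^{(i)})^2$ given $\cP$ is $\lesssim\beta^4p^{2d}t^{-3}D_n$. Apply Lemmas 2 and 3. \qed

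\medskip
{\bf Lemma 5.} $(\sigma^2-\sigma_*^2)^2\lesssim(1/N+P/N^2)\delta_N$.

\medskip
{\it Proof.} We use a moment estimator of $\sigma^2$, in the spirit of Dicker (2014), as a test statistic. Let $\Pi(\omega,\tilde\omega)$ be the kernel of the orthogonal projection onto the space of mean functions (\ref{model}), in $L^2$ of the design law. Then $\E\Pi(\omega_1,\omega_2)^2\le P$. Define $M_{ii}=1/N$ and $M_{ij}=-\Pi(\omega_i,\omega_j)/\{N(N-1)\}$ for $i\ne j$.

Generate auxiliary responses $z_i$ from the Gaussian working model with covariance $V_s$, and let $h$ be its random mean function. Given $h$, $z'Mz$ is a U-statistic with kernel $(z_1^2+z_2^2)/2-z_1z_2\Pi(\omega_1,\omega_2)$. Its mean is $(1-s)\sigma^2+s\sigma_*^2$, whatever $h$ is. Its first projection is $z_1^2/2-z_1h(\omega_1)$ plus a constant. Given the design, $z_i$ and $h(\omega_i)$ are centered normal with bounded variances. Hoeffding's variance formula thus gives ${\rm var}(z'Mz)\lesssim1/N+P/N^2$.

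Conditioning on the design instead gives $\E\tr(MV_s)=(1-s)\sigma^2+s\sigma_*^2$ and $2\E\tr\{(MV_s)^2\}\le{\rm var}(z'Mz)$. By Cauchy--Schwarz,
$$(\sigma^2-\sigma_*^2)^2=[\E\tr\{M(V_0-V_1)\}]^2\le4\delta_N\,\E\tr\{(MV_{1/2})^2\}.\eqno\qed$$

\subsection*{S.3 Prediction at new points}

From now on $V_s,G_s,\lambda_l,\xi_l,\Xi_1,\Xi_2$ refer to the $N$ data points. Add $N$ independent new points, and let $\bar V_s$ be the covariance matrix of all $2N$. In terms of its blocks, put
$$W_s=\bar V_{s,21}G_s,\qquad T_s=\bar V_{s,22}-\bar V_{s,21}G_s\bar V_{s,12}.$$
At the new points, $W_0y$ lists the values of $\tilde\theta_\psi$, and the diagonal of $T_0$ lists those of $g_\psi+\sigma^2$.

\medskip
{\bf Lemma 6.} Let $p\ge\max(2,\log N)$. Then

(a) $\big\|\,\|T_{1/2}\|_\op\big\|_p\lesssim p$;

(b) $T_0\preceq2T_{1/2}$, $\sigma^2W_0W_0'\preceq T_0$, and $\|T_0-T_1\|_F^2\lesssim\|T_{1/2}\|_\op^4D_{2N}$;

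(c) there is a vector $U$ with $\big\||U|^2\big\|_p\lesssim\beta^2p^{d+2}(\delta_N+p^3)$ and
$$|(W_0-W_1)y|^2\le2|U|^2+8\|T_{1/2}\|_\op\Xi_2.$$

{\it Proof.} (a) Condition on the unordered pairs $\{\omega_i,\omega_{N+i}\}$. Write the kernel at $s=1/2$ as the Gram matrix of vectors $\phi_1,\dots,\phi_{2N}\in\mathbb R^{2N}$, with $|\phi_i|^2\le B$. Let $A_1$ and $A_2$ be the sums of $\phi_i\phi_i'$ over the data and the new points. For $z>0$ put $J=(A_1+A_2+zI)^{-1/2}$. Then $J(A_2-A_1)J$ is a sum of fixed symmetric matrices $Y_i$ with independent random signs, and $\|\sum Y_i^2\|_\op\le2B/z$. By Tropp (2012, Theorem 4.1), the largest eigenvalue of such a sum exceeds $u$ with probability at most $2N\exp\{-u^2/(2\|\sum Y_i^2\|_\op)\}$. Taking $u=1/2$ gives $A_2\preceq3A_1+zI$ outside an event of probability $2Ne^{-z/(16B)}$.

Let $v$ be the error variance at $s=1/2$, and let $\Phi_2$ have the new $\phi_i'$ as rows. Then $T_{1/2}=vI+v\Phi_2(A_1+vI)^{-1}\Phi_2'$. Off the exceptional event its norm is at most $4B+z$. Integrating this tail bound proves (a).

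(b) For any $N\times N$ matrix $W$,
$$(-W,I)\bar V_s(-W,I)'=T_s+(W-W_s)V_s(W-W_s)'.$$
Taking $W=W_0$ and $s=0$ gives $\sigma^2W_0W_0'\preceq T_0$. Taking $W=W_{1/2}$ and averaging over $s=0,1$ gives
\begin{equation}\label{gap}
M:=T_{1/2}-\frac{T_0+T_1}2=\frac12\sum_{s=0,1}(W_{1/2}-W_s)V_s(W_{1/2}-W_s)'\succeq0.
\end{equation}
So $T_0,T_1\preceq2T_{1/2}$. Now $T_0-T_1=T_0(T_1^{-1}-T_0^{-1})T_1$, and $T_s^{-1}$ is a block of $\bar V_s^{-1}$. The last assertion follows from (\ref{Gdiff}) for $2N$ points.

(c) For $n$ points, let ${\cal B}_n$ be the log determinant at $s=1/2$ minus the average of those at $s=0$ and $s=1$. In terms of the eigenvalues for those $n$ points, ${\cal B}_n=-\frac12\sum_l\log(1-\rho_l^2)$. The bounds on $\lambda_l$ give $0\le{\cal B}_n\lesssim D_n\log n$. By the Schur determinant formula and concavity of $\log\det$,
$${\cal B}_{2N}-{\cal B}_N\ge\log\det T_{1/2}-\log\det(T_{1/2}-M)\ge\tr(T_{1/2}^{-1}M).$$
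Hence $\tr M\lesssim\|T_{1/2}\|_\op D_{2N}\log N$.

Put $b_l=(W_0-W_1)\eta_l$, so that $(W_0-W_1)y=\sum_l\xi_lb_l$. Splitting $W_0-W_1$ at $W_{1/2}$ and using (\ref{gap}) gives
$$\sum_l\min(1,\lambda_l)b_lb_l'\preceq4M\preceq4T_{1/2}.$$
Thus the part of $\sum\xi_lb_l$ with $\lambda_l<1/2$ has squared norm at most $4\|T_{1/2}\|_\op\Xi_2$. Let $U$ be the other part, and let $\cP$ be the pattern of all $2N$ points. The coordinates of $U$ are linear forms in $y$ with $\cP$-measurable weights, and $\E(|U|^2|\cP)\le8\tr M$. By Lemma 1 and Minkowski's inequality, $\||U|^2\|_p\lesssim\beta^2p^d\|\tr M\|_p$. Conclude by H\"older's inequality, (a) and Lemma 3. \qed

\subsection*{S.4 Proofs of Theorems 1 and 2 and Corollary 1}

{\it Step 1: a lower bound for the likelihood criterion.} Lemma 4 does not reach $s=0$, where $V_0$ may be much smaller than $V_1$. We therefore extrapolate to $s=0$ by convexity. Put $\Lambda=2B^2N$, $t=(10+5\log\Lambda)^{-1}$, and
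$$Y=2F_t-F_{2t}-F_1+\log\det V_0-\log\det V_1.$$
Then
\begin{equation}\label{split}
Q(\psi)-Q(\psi^*)=Y+\sum_l\chi(\lambda_l)\xi_l^2,\qquad
\chi(\lambda)=\frac{2t^2(1-\lambda)^2}{\lambda\,\lambda(t)\,\lambda(2t)}\ge0.
\end{equation}
For $\lambda<1/2$ we have $\chi(\lambda)\ge t^2/(2\lambda)$. Also $\E(Y|\cP)=\sum_l\varphi(\lambda_l)$, where
$$\varphi(\lambda)=\frac2{\lambda(t)}-\frac1{\lambda(2t)}-1+\log\lambda=\varphi_0(\lambda)-\chi(\lambda),\qquad
\varphi_0(\lambda)=\frac1\lambda-1+\log\lambda.$$
We claim that $\varphi(\lambda)\ge\frac38(1-\lambda)^2/(1+\lambda)^2$ for $\lambda\ge1/\Lambda$. If $\lambda<4t$, then $\lambda(t)\le5t$ and $\lambda(t)\le\lambda(2t)$, so $\varphi(\lambda)\ge1/(5t)-1-\log\Lambda=1$. Otherwise use $\varphi_0(\lambda)\ge(1-\lambda)^2/\{2\lambda\max(1,\lambda)\}$. This gives $\chi\le4t^2\varphi_0/\lambda^2$ for $4t\le\lambda\le1$, and $\chi\le4t^2\varphi_0/(1-t)$ for $\lambda\ge1$. In both cases $\chi\le\varphi_0/4$, and the claim follows. Therefore $\E Y\ge3\delta_N/8$.

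\medskip
{\it Step 2: uniformity.} Use the norm $|\sigma^2|+\sup|K_\psi|$ on the $m$-dimensional parameter space. The set $\Theta$ has an $N^{-5}$-net with at most $e^p$ points, where
$$p=20+m\log(1+4BN^5)\asymp m\log N.$$
Note that $t^{-1}\lesssim p$. Put $H^2=\beta^2p^d$, $L_1=H^4p^6$, and $\bar\delta=\delta_N+p^3$, which depends on $\psi$. By Lemmas 1, 3, 4 and 6, each of
$$\frac{|Y-\E Y|}{H^2p^3\bar\delta^{1/2}},\quad\frac{D_{2N}}{\bar\delta},\quad\frac{\Xi_1}{H^2\bar\delta},\quad
\frac{\|T_{1/2}\|_\op}p,\quad\frac{|U|^2}{H^2p^2\bar\delta},\quad\frac{|y|^2}{NH^2}$$
has $L^p$ norm $\lesssim1$. Let $\Omega$ be one plus the maximum of these six variables over the net. Then $\|\Omega\|_p\lesssim1$. By Step 1, at every point of the net,
\begin{equation}\label{basic}
Q(\psi)-Q(\psi^*)\ge\tfrac38\delta_N-\Omega H^2p^3\bar\delta^{1/2}+\tfrac12t^2\Xi_2
\ge\tfrac14\bar\delta+\tfrac12t^2\Xi_2-3\Omega^2L_1.
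\end{equation}
All the covariance matrices have eigenvalues between $1/B$ and $4BN$. So moving $\psi$ to the nearest net point changes $V_0,G_0,W_0,T_0$ by $O(N^{-2})$ in operator norm, $D_N$ by $O(1)$, and $Q$ by $O(1+|y|^2/N)=O(\Omega H^2)$. In particular,
\begin{equation}\label{side}
Q(\psi^*)-\min_\Theta Q\lesssim\Omega^2L_1,\qquad\sup_\Theta\|T_0\|_\op\lesssim\Omega p.
\end{equation}

{\it Step 3: proof of Theorems 1 and 2(i).} Let $\hat\psi$ be any $\Theta$-valued function of the data, and put $\Delta=\max\{Q(\hat\psi)-Q(\psi^*),0\}$. At the net point nearest to $\hat\psi$, (\ref{basic}) gives
$$\bar\delta+t^2\Xi_2\lesssim\Omega^2L_1+\Delta.$$
Define
\begin{align*}
{\cal E}(\psi)={}&D_N+|(W_0-W_1)y|^2+\|T_0-T_1\|_F^2+|(G_0-G_1)y|^2\\
&+\frac{(\sigma^2-\sigma_*^2)^2(N+|y|^2)}{1+P/N}.
\end{align*}
Bound the five terms by Lemma 3, Lemma 6(c), Lemma 6(b), (\ref{Gdiff}) and Lemma 5, respectively. With the definition of $\Omega$, this shows that ${\cal E}\lesssim\Omega^5H^2p^4(\Omega^2L_1+\Delta)$ at that net point. By the rounding bounds, the same holds at $\hat\psi$. Since $p\ge20$,
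\begin{equation}\label{master}
\E\,{\cal E}(\hat\psi)\lesssim H^2p^4(L_1+\|\Delta\|_2),\qquad H^2p^4L_1\asymp L.
\end{equation}
For the pseudo MLE, $\Delta=0$, and Theorem 1 follows. The new points are independent of $\hat\psi$, so the second term of ${\cal E}(\hat\psi)$ has mean $N\E\{\hat\theta(\omega_0)-\tilde\theta_*(\omega_0)\}^2$. At the data points the BLUP is $y-\sigma^2G_0y$. Its squared distance from the oracle is
$$\lesssim|(G_0-G_1)y|^2+(\sigma^2-\sigma_*^2)^2|y|^2\le(1+P/N){\cal E}(\psi).$$
This proves Theorem 2(i). \qed

\medskip
{\it Proof of Theorem 2(ii).} Given $(b,\psi^\circ)$, let $\psi$ be the parameter obtained by setting $\Gamma_\emptyset=bb'$. Put
$$u=b'X'V_{\psi^\circ}^{-1}Xb\le B^2N,\qquad v=b'X'V_{\psi^\circ}^{-1}(y-Xb),\qquad J=\frac{(v-1)^2}{1+u}.$$
In the working model $\psi$, the regression part is $(1+\alpha)x'b$ with $1+\alpha\sim N(0,1)$. Completing the square shows that the posterior of $\alpha$ has mean $(v-1)/(1+u)$ and variance $1/(1+u)$, and that
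$$Q(\psi)=Q^{\rm f}(b,\psi^\circ)+1+\log(1+u)-J.$$
Given $\alpha$, the posterior mean of $\theta(\omega)$ is the fixed-coefficient predictor plus $\alpha h(\omega)$, where $h(\omega)=x'b-k_{\psi^\circ}(\omega)'V_{\psi^\circ}^{-1}Xb$. So at any list of points the posterior covariance $\Sigma$ of $\theta$ dominates $hh'/(1+u)$. Hence the squared distance between the two predictors at those points is at most $J\|\Sigma\|_\op$. Here $\|\Sigma\|_\op\le B$ at the data points, and $\|\Sigma\|_\op\lesssim\Omega p$ at the new points by (\ref{side}).

At the true pair, $b=f_\emptyset$, and $y-Xb$ obeys {\it A1}--{\it A3} with parameter $\psi^\circ$. Thus $\E(v^2|\cP)=u$, and Lemma 1 gives $\|J_*\|_2\lesssim\beta^2$. At the minimizer of $Q^{\rm f}$,
$$Q(\hat\psi)+\hat J\le Q(\psi^*)+J_*+\log(1+B^2N).$$
So $\|\Delta\|_2\lesssim L_1$, and (\ref{master}) gives the bounds of part (i) for $\tilde\theta_{\hat\psi}$. By (\ref{side}), $\hat J\lesssim J_*+\Omega^2L_1$. Hence $\E(\hat J\|\Sigma\|_\op)\lesssim pL_1\lesssim L$, which transfers the bounds to the fixed-coefficient predictor. \qed

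\medskip
{\it Proof of Corollary 1.} Constants here may depend on $q$ and $r$. The matrices $\Gamma_S^*$ have at most $n_0=r2^q$ eigenvalues in all. So for some $h=N^{-8^{-l}}$, $1\le l\le n_0+1$, none of them lies in $(h^8,h]$. Project each $f_S$ onto the eigenspaces of $\Gamma_S^*$ with eigenvalues above $h$. The resulting table $f^\dagger$ satisfies {\it A3} with $\beta^2=B^2/h$, and its parameter $\psi^\dagger$ has $\Gamma^\dagger\preceq\Gamma^*$.

Write $y=y^\dagger+\zeta$, where $y^\dagger$ has table $f^\dagger$ and the same errors. The $\zeta_i$ are bounded and $\E\zeta_i^2\lesssim h^8$, so $\||\zeta|\|_4\lesssim N^{1/2}h^2$. Replacing $y$ by $y^\dagger$ changes $Q$ by at most $B|\zeta|(2|y|+|\zeta|)$, uniformly on $\Theta$. Thus (\ref{master}) applies to $y^\dagger$ and $\hat\psi$, with $\|\Delta\|_2\lesssim Nh^2$. Also $|W_0\zeta|^2\lesssim\Omega p|\zeta|^2$, by Lemma 6(b) and (\ref{side}). At a new point, the mean squared distance from $\hat\theta$ to the oracle for $f^\dagger$ is therefore at most a power of $\log N$ times $h^{-3}/N+h$. This tends to zero. Finally, $\cR_\new(\psi^\dagger)\le\cR_\new(\psi^*)$, because the BLUP variance increases with $\Gamma$, and $\E\zeta_0^2\to0$. \qed

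\subsection*{S.5 Proof of Theorem 3}

At the data points, $g_\psi(\omega_i)=\sigma^2-\sigma^4(G_0)_{ii}$. By (\ref{Gdiff}) and (\ref{master}),
$$\frac1N\sum_i\E\{\hat g(\omega_i)-g_*(\omega_i)\}^2\lesssim\varepsilon_\obs,\qquad
\E\{\hat g(\omega_0)+\hat\sigma^2-g_*(\omega_0)-\sigma_*^2\}^2\lesssim\varepsilon_\new.$$
By Proposition 1, $g_*(\omega_i)$ and $g_*(\omega_0)+\sigma_*^2$ are the exact conditional MSEs of the oracle for $\theta_i$ and $y_0$, and they are bounded. By Theorem 2 and Cauchy--Schwarz, the squared errors of $\hat\theta$ and of the oracle differ in mean absolute value by $O(\bar\varepsilon_\bullet)$. This proves (i) and (ii).

For (iii), it remains to compare $|e|^2$ with $\E(|e|^2|\cP)=\sum_ig_*(\omega_i)$, where $e=\epsilon-\sigma_*^2G_1y$ is the error vector of the oracle. Deleting observation $i$ subtracts
$$w=\epsilon_i{\bf e}_i-\sigma_*^2G_1{\bf e}_i(G_1y)_i/(G_1)_{ii}$$
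from $e$, and so subtracts $2e'w-|w|^2$ from $|e|^2$. The latter is a quadratic form with bounded coefficients in $\epsilon_i$, $e_i$, $(G_1y)_i$ and $(G_1e)_i$. These four linear forms have bounded conditional second moments, since $\E(ee'|\cP)=\sigma_*^2I-\sigma_*^4G_1\preceq BI$. Lemmas 1 and 2 give ${\rm var}(|e|^2)\lesssim\beta^4N$. Hence $N^{-1}\||e|^2-\E(|e|^2|\cP)\|_2\lesssim\beta^2N^{-1/2}\lesssim\bar\varepsilon_\obs$. \qed

\subsection*{S.6 Lower bounds}

{\it Proof of Theorem 4.} (i) Draw $f$ from $\nu_\psi$. Let $\vartheta\in\mathbb R^N$ list the means at the data points or at $N$ new points, according to the risk considered. Its posterior is normal with a covariance $\Sigma$ that depends only on the design, and $\E\tr\Sigma=N\cR_\bullet(\psi)$.

We first show that $\E\tr\Sigma^2\lesssim N\cR_\bullet(\psi)$. At the data points this follows from $\Sigma\preceq\sigma^2I$. At new points, $\Sigma_{11}\le B$ and $\Sigma_{12}=w(\Sigma_{22}+\sigma^2)$. Here $w$ is the weight of the second new observation in the BLUP at the first new point, when that observation is added to the data. The sum of the $N+1$ squared weights, times $\sigma^2$, is at most the model-based MSE of that BLUP, which is at most $\Sigma_{11}$. By exchangeability, $\E w^2\le B\cR_\new(\psi)/(N+1)$. The claim follows.

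For $\alpha>0$ and any estimate $\check\vartheta$, a Gaussian integral gives
$$\E\{e^{-\alpha|\check\vartheta-\vartheta|^2}\,|\,{\rm data,\ design}\}\le\det(I+2\alpha\Sigma)^{-1/2}
\le\exp(-\alpha\tr\Sigma+\alpha^2\tr\Sigma^2).$$
Since $f$ is independent of the design, conditioning on $f\in{\cal A}$ multiplies the expectation given the design by at most $e^s$. By Jensen's inequality,
$$\E(|\check\vartheta-\vartheta|^2\,|\,f\in{\cal A})\ge\E\tr\Sigma-\alpha\,\E\tr\Sigma^2-s/\alpha.$$
Optimizing $\alpha$ gives $\sup_{\cal A}R_\bullet\ge\cR_\bullet-a(s\cR_\bullet/N)^{1/2}$, which implies (i).

(ii) The upper bound follows from Theorem 2 and the monotonicity of $\cR_\bullet$ in $\Gamma$. For the lower bound, by (i) it suffices to show that $-\log\nu_\psi\{{\cal F}(\psi,\beta)\}\lesssim m$.

Consider a batch with $k=r_S\ge1$, and let $n$ be the sum of its $n_S$. Under $\nu_\psi$ we can write $f_S(c)=\Gamma_S^{1/2}Z'\phi_S(c)$ on $E_S$. Here $Z$ is an $n\times k$ standard normal matrix, and the $\phi_S(c)$ are fixed unit vectors formed from orthonormal contrasts. Moreover $\Gamma_S^*=\Gamma_S^{1/2}Z'Z\Gamma_S^{1/2}/n$. Let $\Pi_Z$ project onto the column space of $Z$. Condition {\it A3} holds if $n|\Pi_Z\phi_S(c)|^2\le\beta^2$ for all $S,c$. The projection is uniformly distributed and independent of $Z'Z$. By the tail bound for the beta distribution, $n|\Pi_Z\phi|^2\lesssim k+u$ with probability at least $1-e^{-u}$. There are at most $2^dP$ vectors $\phi_S(c)$ over all batches. So these conditions hold simultaneously with probability at least $1/2$, independently of the matrices $Z'Z$.

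Next, $\Gamma_S^*\preceq\Gamma_S$ if $\|Z\|_\op\le\sqrt n$. Put $\gamma=\sqrt n/(\sqrt n+\sqrt k+2)$. The standard bound for the norm of a Gaussian matrix shows that $\gamma Z$ satisfies this inequality with probability at least $1/2$. The Kullback--Leibler divergence of $\gamma Z$ from $Z$ is at most $nk\log^2(1/\gamma)\le9k^2$. By data processing, $Z$ satisfies it with probability at least $e^{-18k^2}/4$. The batches are independent and $\sum k^2\le2m$, which completes the proof. \qed

\medskip
{\it Proof of Proposition 2.} In model I, $f$ equals $1$ on half of the levels and $-1$ on the others, and the errors are $N(0,1)$. In model II, $f=0$ and each error is a random sign plus an independent $N(0,1)$ variable. The oracle risk is at most $1/2$ in model I, as the predictor $y_i/2$ shows, and it is zero in model II. Choose the half in model I uniformly at random. The laws of the data then differ by $O(N^2/P)$ in total variation, by the usual bounds for ties and for sampling without replacement. If $R_\obs\to0$ in model II, then $N^{-1}\sum\check\theta(\omega_i)^2\to0$ in probability under both laws. The ASE then tends to one in probability under the mixture. So the risk is at least $1-o(1)$ for some table in model I. \qed

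\medskip
{\it Proof of (\ref{eff}).} In an orthonormal basis of contrasts, term $S$ has $n_S$ coefficients with prior variance $\Gamma_S/n_S$; omit the terms with $\Gamma_S=0$. The risk $\cR_\new$ is the expected trace of their posterior covariance. The expected information matrix of the data is $NI/\sigma^2$. Convexity of the trace of the inverse gives
$$\cR_\new(\psi)\ge\sum_S\frac{n_S}{n_S/\Gamma_S+N/\sigma^2}.$$
Also $g_\psi(\omega_1)=\sigma^2u/(\sigma^2+u)$, where $u\le B$ is the model-based MSE at $\omega_1$ from the other $N-1$ observations. Since $\E u\ge\cR_\new$, we have $\cR_\obs\gtrsim\cR_\new$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beran, R. (2005). ASP fits to multi-way layouts. {\it Ann. Inst. Statist. Math.} 57, 201--220.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. {\it Ann. Probab.} 33, 514--560.
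\item Brown, L. D., Mukherjee, G. and Weinstein, A. (2018). Empirical Bayes estimates for a two-way cross-classified model. {\it Ann. Statist.} 46, 1693--1720.
\item Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. {\it Ast\'erisque} 157--158, 75--94.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. {\it Biometrika} 101, 269--284.
\item Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. {\it Bernoulli} 22, 1--37.
\item Dicker, L. H. and Erdogdu, M. A. (2016). Maximum likelihood for variance estimation in high-dimensional linear models. {\it Proc. AISTATS}.
\item Gelman, A. (2005). Analysis of variance---why it is more important than ever. {\it Ann. Statist.} 33, 1--53.
\item Hu, X. and Li, X. (2022). Misspecification analysis of high-dimensional random effects models for estimation of signal-to-noise ratios. arXiv:2202.06400.
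\item Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. {\it Ann. Statist.} 44, 2127--2160.
\item Jiang, J. and Nguyen, T. (2021). {\it Linear and Generalized Linear Mixed Models and Their Applications}, 2nd ed. Springer.
\item Lindley, D. V. and Smith, A. F. M. (1972). Bayes estimates for the linear model. {\it J. Roy. Statist. Soc. B} 34, 1--41.
\item Nelder, J. A. (1965). The analysis of randomized experiments with orthogonal block structure, I. {\it Proc. Roy. Soc. A} 283, 147--162.
\item Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. {\it Adv. Neural Inform. Process. Syst.} 11.
\item Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. {\it Probl. Inform. Transm.} 16, 120--133.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it J. Theoret. Probab.} 22, 146--163.
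\item Robinson, G. K. (1991). That BLUP is a good thing: the estimation of random effects. {\it Statist. Sci.} 6, 15--32.
\item Stein, C. (1966). An approach to the recovery of inter-block information in balanced incomplete block designs. In {\it Research Papers in Statistics}, 351--366. Wiley.
\item Sun, H., Zhang, J. and Jiang, J. (2024). A random-effects approach to regression involving many categorical predictors and their interactions. arXiv:2409.09355.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item Zhou, J., Wong, M. S., Chen, W.-C., Krainer, A. R., Kinney, J. B. and McCandlish, D. M. (2022). Higher-order epistasis and phenotypic prediction. {\it Proc. Natl. Acad. Sci. USA} 119, e2204233119.
\end{list}

\end{document}
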